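\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pe}{\Pi_{\mathrm{e}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\arsinh}{arsinh}

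\title{\bf Noncolliding random walks among conductances:\\
a sharp lower bound on relaxation\\ and a $\log\log t$ law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Esaki proved that noncolliding continuous-time simple random walks started from an equidistant configuration form a determinantal process, which relaxes to the discrete sine process. We study how much of this remains true for walks among conductances bounded away from zero and infinity, started from $2\Z$. In every such environment the infinite system exists, is determinantal with an explicit kernel, and relaxes to a stationary process. If the environment is stationary and ergodic under the shift by two, the averaged excess density $\bar R(t)$ at the origin satisfies $\limsup_{t\to\infty} t\bar R(t)\ge 1/(2\pi)$, with equality only for the simple random walk. For nonconstant i.i.d.\ conductances, however weak the disorder, $\bar R(t)$ is of order $(\log t)^{-2}$, and in almost every environment the position of a tagged particle divided by $\sqrt{\log\log t}$ converges in law to the centered normal distribution with variance $1/3$.
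\end{abstract}

\section{Introduction}

The sine process is the determinantal point process that describes the bulk of the spectrum of large Hermitian random matrices. It is also the equilibrium state of particles that are forbidden to collide. For noncolliding Brownian motions, relaxation to this state was studied in \cite{Joh04,KT10}, and has recently been proved for a wide class of initial configurations \cite{AL26}. For walks on $\Z$ in discrete time, see \cite{BD12,Kat15} for equidistant initial configurations and \cite{GP19} for general ones.

Esaki \cite{Esa14} treated the Poissonized simple random walk. He computed the correlation kernel of the noncolliding system, defined an infinite system started from $a\Z$, $a\ge2$, and proved its relaxation to the discrete sine process. Further exact results for this model are given in \cite{ZDS26}. In all these works the motion of a single particle is homogeneous in space. Determinantal formulas and some limit theorems are known for noncolliding chains with site-dependent rates \cite{Ass18,Ass23,AF26}, but we know of no relaxation theorem for an infinite system in such a medium.

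Here we replace the simple random walk by the Poissonized walk among arbitrary conductances $c_x$, $x\in\Z$, bounded away from zero and infinity. We treat only the spacing $a=2$. Let $A$ be the symmetrized one-step transition matrix and $\Pe$ the projection onto the even sites. We prove that in every environment the finite systems converge to a determinantal process $\Xi$ started from $2\Z$, with kernel
\begin{equation}\label{kernel}
\K(s,x;t,y)=\big(e^{sA}\,\Pe\,(1+\sgn A)\,e^{-tA}\big)(x,y)-\one(s>t)\,e^{(s-t)A}(x,y),
\end{equation}
and that $\Xi$ relaxes to a stationary process (Theorems \ref{thm.inf} and \ref{thm.relax}). So the qualitative part of \cite{Esa14} for $a=2$ needs no homogeneity.

The quantitative behavior is quite different. Put
\[
R(t)=\PP[\text{the origin is occupied at time }t]-\tfrac12 .
\]
In Esaki's system $R(t)\sim1/(2\pi t)$. Let $\bE$ denote the average over a random environment. We show that every stationary environment that is ergodic under the shift by two satisfies
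\begin{equation}\label{lower}
\limsup_{t\to\infty}\,t\,\bE[R(t)]\ \ge\ \frac1{2\pi}\exp\bE\Big[\log\frac{c_0+c_1}{2\sqrt{c_0c_1}}\Big]
\end{equation}
(Theorem \ref{thm.lower}). In this sense Esaki's system is the unique fastest one in the class.

Our main example is that of i.i.d.\ conductances with $\sigma^2=\Var(\log c_0)>0$. A single walk is then still diffusive \cite{Bis11}. Nevertheless
\begin{equation}\label{slow}
\bE[R(t)]\sim\frac{\sigma^2}{2(\log t)^2},
\end{equation}
and almost surely $R(t)$ is not $O(t^{-\delta})$ for any $\delta>0$. In almost every environment, the position $X(t)$ of the particle started at the origin obeys
\begin{equation}\label{loglog}
\frac{X(t)}{\sqrt{\log\log t}}\ \Longrightarrow\ {\rm N}\big(0,\tfrac13\big)
\end{equation}
(Theorem \ref{thm.main}). The variance $1/3$ does not depend on the law of $c_0$. For $\sigma=0$ we find instead $X(t)/\sqrt{\log t}\Rightarrow{\rm N}(0,2/\pi^2)$, a lattice analogue of Spohn's logarithmic law for Dyson's model \cite{Spo87}. Both limits come from an exact formula for the variance of the current and a Berry--Esseen bound, which hold whenever $\ker A=\{0\}$ (Theorem \ref{thm.current}).

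The reason for the slowdown is that one walk is governed by the edge of the spectrum of $A$, while the noncolliding system is governed by its center. There the density of states has Dyson's singularity \cite{Dys53}, and we deduce (\ref{slow}) from (\ref{kernel}) and the theorem of Kotowski and Vir\'ag \cite{KV17}. Our proof of (\ref{loglog}) is guided by Fisher's random singlet picture of quantum spin chains \cite{Fis94}. In that picture Refael and Moore \cite{RM04} counted the singlets above a bond by a renormalization argument, and the constant $1/3$ in Lemma \ref{lem.zeros} below is theirs. Growth like $\log\log t$ has been observed numerically for entanglement under unitary dynamics \cite{ISL12,ZAS16}. Related effects of layered disorder on dimers are proved in \cite{MT25}. We do not rely on any of the nonrigorous arguments.

Section 2 introduces the walk and three spectral measures. The finite systems are constructed in Section 3. Section 4 contains the infinite system, its relaxation and the bound (\ref{lower}). We study the current in Section 5, and independent conductances in Section 6.

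\section{Continuous-time random walk among conductances}

\subsection{Construction}

Fix $0<c_*\le c^*<\infty$. An \emph{environment} is a sequence $c_x\in[c_*,c^*]$, $x\in\Z$, where $c_x$ is attached to the bond $(x,x+1)$. Put $m_x=c_{x-1}+c_x$. At the times of a Poisson process of rate one, the walk jumps from $x$ to $x+1$ with probability $c_x/m_x$, and to $x-1$ otherwise. Its transition probability from $x$ to $y$ in time $t$ is $e^{-t}\sqrt{m_y/m_x}\,e^{tA}(x,y)$, where
\[
A(x,x+1)=A(x+1,x)=a_x:=\frac{c_x}{\sqrt{m_xm_{x+1}}}
\]
and the other entries of $A$ vanish. On $\ell^2(\Z)$ we have $\|A\|\le1$. For constant conductances $a_x=1/2$, and $e^{tA}(x,y)$ is the modified Bessel function $I_{|x-y|}(t)$ used in \cite{Esa14}.

We write $\delta_x$ for the unit vectors and set
\[
D=|A|,\qquad S=\sgn A,\qquad (\Sigma f)(x)=(-1)^xf(x),\qquad \Pe=\tfrac12(1+\Sigma),
\]
with $\sgn0=0$. The basic symmetry is
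\begin{equation}\label{chiral}
\Sigma A=-A\Sigma .
\end{equation}
It implies that even functions of $A$ preserve $\ell^2(2\Z)$ and $\ell^2(2\Z+1)$, and that odd functions of $A$ exchange them. The same is true for the restriction of $A$ to any interval.

Let $A_n$ be the restriction of $A$ to the box $\{-2n+1,\dots,2n\}$. Its determinant is, up to sign, the product of $a_x^2$ over the odd sites $x$ of the box. So by (\ref{chiral}) it has $2n$ positive and $2n$ negative eigenvalues.

\subsection{Associated spectral measures}

For Borel sets $B\subset[0,1]$ define
\[
\mu_x(B)=a_0\langle\delta_x,\one_B(D)\delta_x\rangle\quad(x=0,1),\qquad
\nu(B)=a_0\langle\delta_0,\one_B(D)S\delta_1\rangle .
\]
The Schwarz inequality gives $|\nu|(B)^2\le\mu_0(B)\mu_1(B)$. Let $A_+$ and $A_-$ be the restrictions of $A$ to $\{x\ge1\}$ and $\{x\le0\}$. For $\eta=e^{-s}$, $s\in\R$, define $w_\pm(s)$ by
\[
e^{w_+(s)}=a_0\eta\,\langle\delta_1,(A_+^2+\eta^2)^{-1}\delta_1\rangle,\qquad
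e^{w_-(s)}=a_0\eta\,\langle\delta_0,(A_-^2+\eta^2)^{-1}\delta_0\rangle,
\]
and put $w=w_++w_-$ and $b=(w_+-w_-)/2$.

\begin{lemma}\label{lem.weyl}
We have $|w_\pm'|\le1$. For $\eta=e^{-s}$,
\begin{gather}
\int\frac{\eta\,\mu_0(d\lambda)}{\lambda^2+\eta^2}=\frac{e^{-b(s)}}{2\cosh(w(s)/2)},\qquad
\int\frac{\eta\,\mu_1(d\lambda)}{\lambda^2+\eta^2}=\frac{e^{b(s)}}{2\cosh(w(s)/2)},\label{g}\\
\int\frac{\lambda\,\nu(d\lambda)}{\lambda^2+\eta^2}=\frac12+\frac12\tanh\frac{w(s)}2 .\label{r}
\end{gather}
Moreover,
\begin{equation}\label{apriori}
|\nu|([0,\eta])^2\le\mu_0([0,\eta])\,\mu_1([0,\eta])\le\eta^2 .
\end{equation}
The same statements hold for the objects built from $A_n$ in place of $A$.
\end{lemma}

\begin{proof}
The function $\eta e^{w_\pm}$ is nondecreasing in $\eta$, and $\eta^{-1}e^{w_\pm}$ is nonincreasing. Hence $|w_\pm'|\le1$. By parity, $a_0(A_+-i\eta)^{-1}(1,1)=ie^{w_+}$ and $a_0(A_--i\eta)^{-1}(0,0)=ie^{w_-}$. By the Schur complement formula, the block of $a_0(A-i\eta)^{-1}$ on the sites $0,1$ is
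\[
\begin{pmatrix}-ie^{-w_-}&1\\1&-ie^{-w_+}\end{pmatrix}^{-1}
=\frac1{1+e^{w}}\begin{pmatrix}ie^{w_-}&e^{w}\\e^{w}&ie^{w_+}\end{pmatrix}.
\]
Since $(A-i\eta)^{-1}=(SD+i\eta)(D^2+\eta^2)^{-1}$, this gives (\ref{g}) and (\ref{r}). The integrand in (\ref{g}) is at least $1/(2\eta)$ on $[0,\eta]$, and the product of the two right-hand sides is at most $1/4$. This gives (\ref{apriori}).
\end{proof}

\section{Harmonic transform and finite systems}

Let $N=2n$, and let $\xi_n=\{-2n+2,-2n+4,\dots,2n\}$ be the set of the $N$ even sites of the box. We use two systems of $N$ particles started from $\xi_n$. Each is specified by an $N$-dimensional $A$-invariant space $\cV$ of functions.
\begin{itemize}
\item For the \emph{line system}, $\cV=\{f:\Z\to\R\,:\,(1-A)^nf=0\}$. These functions grow at most exponentially, so all sums below converge absolutely.
\item For the \emph{box system}, we read $A_n$ for $A$, and $\cV$ is spanned by the eigenvectors with positive eigenvalues.
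\end{itemize}
For a basis $f_1,\dots,f_N$ of $\cV$, put $h(\bx)=\det[f_k(x_j)]$ on the Weyl chamber $\{x_1<\dots<x_N\}$.

\begin{lemma}\label{lem.pos}
In both cases the basis can be chosen so that $h>0$.
\end{lemma}

\begin{proof}
In the box, let the sum of $N$ copies of $A_n$ act on antisymmetric functions of $N$ variables. As a matrix indexed by the chamber it is nonnegative and irreducible, and $h$ is an eigenvector for its largest eigenvalue. So the Perron--Frobenius theorem applies.

On the line, put $\nabla f(x)=f(x+1)-f(x)$. With $g=m^{-1/2}f$ we have
\[
(A-1)f(x)=m_x^{-1/2}\big(c_x\nabla g(x)-c_{x-1}\nabla g(x-1)\big).
\]
Hence $\cV=\ker(\nabla\omega_N\cdots\nabla\omega_1)$, where each $\omega_j$ is multiplication by a positive function. We prove the claim for all such kernels by induction on $N$, the case $N=1$ being clear. Let $g_1,\dots,g_{N-1}$ be a suitable basis of $\ker(\nabla\omega_N\cdots\nabla\omega_2)$. Choose $f_1=1/\omega_1$ and $\nabla(\omega_1f_{k+1})=g_k$. Subtracting consecutive rows gives
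\[
h(\bx)\prod_{j=1}^N\omega_1(x_j)=\sum_{\substack{x_j\le y_j<x_{j+1}\\1\le j\le N-1}}\det[g_k(y_j)]>0 .\qedhere
\]
\end{proof}

We define both systems by the transition probability
\begin{equation}\label{doob}
q_t(\bx,\by)=e^{-t\tr(A|_{\cV})}\det\big[e^{tA}(x_j,y_k)\big]\,\frac{h(\by)}{h(\bx)} .
\end{equation}
Its total mass is one by the Cauchy--Binet formula. By the Karlin--McGregor formula \cite{KM59}, it is the Doob transform, by $h(\bx)\prod_jm_{x_j}^{-1/2}$, of $N$ independent walks killed at the first collision or exit from the box. One particle moves at a time, to an empty neighboring site.

For constant conductances the space $\cV$ of the line system consists of the polynomials of degree less than $N$. Then $h$ is the Vandermonde determinant, and we recover the process of \cite{KOR02,Esa14}. The box system has a finite state space, so it is the limit as $T\to\infty$ of the walks conditioned neither to collide nor to leave the box before time $T$ \cite{DS67}.

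By Lemma \ref{lem.pos}, for each $u\in\xi_n$ there is a unique $\Phi^u\in\cV$ that agrees with $\delta_u$ on $\xi_n$. Put $\cM^u(t,\cdot)=e^{-tA}\Phi^u$. These functions take the place of the martingale functions of \cite{Esa14,Kat15}.

\begin{prop}\label{prop.finite}
Both systems are determinantal, with kernel
\[
\K_n(s,x;t,y)=\sum_{u\in\xi_n}e^{sA}(x,u)\,\cM^u(t,y)-\one(s>t)\,e^{(s-t)A}(x,y).
\]
That is, distinct space-time points $(t_j,x_j)$ are all occupied with probability $\det[\K_n(t_j,x_j;t_k,x_k)]$.
\end{prop}

\begin{proof}
Let $u_1<\dots<u_N$ be the points of $\xi_n$. By (\ref{doob}), the joint law at times $t_1<\dots<t_M$ is
\[
\det\big[e^{t_1A}(u_j,x^{(1)}_k)\big]\prod_{l=1}^{M-1}\det\big[e^{(t_{l+1}-t_l)A}(x^{(l)}_j,x^{(l+1)}_k)\big]\ \det\big[\cM^{u_k}(t_M,x^{(M)}_j)\big].
\]
Its Gram matrix $\sum_xe^{t_MA}(u_j,x)\cM^{u_k}(t_M,x)=\Phi^{u_k}(u_j)$ is the identity. The Eynard--Mehta theorem \cite{BR05} states that a law of this product form, with this Gram matrix, is determinantal with the kernel above.
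\end{proof}

\section{Infinite determinantal process}

\subsection{Correlation kernel}

There is no product formula for $\Phi^u$ in a general environment. We use (\ref{chiral}) instead. The polynomials in the next proof generalize those of Deslauriers--Dubuc interpolation \cite{DD89}. Let $\cM_n(t,y)\in\ell^2(\Z)$ have the entries $\cM^u(t,y)$ for $u\in\xi_n$, and zero elsewhere.

\begin{lemma}\label{lem.conv}
Consider either the line systems, or the box systems under the assumption $\ker A=\{0\}$ in $\ell^2(\Z)$. For $y\in\Z$ and $t\in\C$,
\[
\lim_{n\to\infty}\cM_n(t,y)=\Pe(1+S)e^{-tA}\delta_y\quad\text{in }\ell^2(\Z).
\]
For fixed $y$ the norms are bounded uniformly in $n$ and locally uniformly in $t$.
\end{lemma}

\begin{proof}
In the box, $(1+\sgn A_n)\delta_u$ belongs to $\cV$ and agrees with $\delta_u$ on the even sites. Therefore
\begin{equation}\label{boxphi}
\Phi^u=(1+\sgn A_n)\delta_u,\qquad\cM_n(t,y)=\Pe(1+\sgn A_n)e^{-tA_n}\delta_y .
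\end{equation}
Since $A_n\to A$ strongly and $\ker A=\{0\}$, also $\sgn A_n\to S$ strongly. The claim follows.

On the line, let $\varphi(\lambda)=\sum_j\varphi_j\lambda^j$ be entire, and put $\|\varphi\|=\sum_j2^j|\varphi_j|$. Let $\mathcal T_n$ denote the Taylor polynomial of degree $n-1$ at $z=1$, and define
\[
r_n^0(\lambda)=\mathcal T_n\big[\varphi(\sqrt z)\big](\lambda^2),\qquad
r_n^1(\lambda)=\lambda\,\mathcal T_n\big[\varphi(\sqrt z)/\sqrt z\big](\lambda^2).
\]
Let $y\in\{0,1\}$. The function $r_n^y-\varphi$ has a zero of order at least $n$ at $\lambda=1$, so $\varphi(A)=r_n^y(A)$ on $\cV$. The polynomial $r_n^0$ is even of degree at most $2n-2$, and $r_n^1$ is odd of degree at most $2n-1$. Hence $r_n^y(A)\delta_y$ is supported on $\xi_n$, and
\[
(\varphi(A)\Phi^u)(y)=\sum_x\big(r_n^y(A)\delta_y\big)(x)\,\Phi^u(x)=\big(r_n^y(A)\delta_y\big)(u),\qquad u\in\xi_n .
\]

The coefficients of $\sqrt z$ in powers of $1-z$ have absolute sum $2$. So those of $\varphi(\sqrt z)$ and of $(\varphi(\sqrt z)-\varphi_0)/\sqrt z$ have absolute sum at most $\|\varphi\|$. Those of $1/\sqrt z$ are positive, so $|\lambda|\,\mathcal T_n[1/\sqrt z](\lambda^2)$ increases to $1$ for $0<|\lambda|\le1$. It follows that $|r_n^y|\le2\|\varphi\|$ on $[-1,1]$, and that pointwise on this interval
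\[
r_n^0(\lambda)\to\varphi(|\lambda|),\qquad r_n^1(\lambda)\to\sgn(\lambda)\,\varphi(|\lambda|).
\]
By the spectral theorem and parity, $r_n^y(A)\delta_y$ converges in $\ell^2(\Z)$ to
\[
\Pe(1+S)\varphi(D)\delta_y=\Pe(1+S)\varphi(A)\delta_y .
\]
For general $y$, the three-term recursion gives polynomials $\pi_0,\pi_1$ such that $\delta_y=\pi_0(A)\delta_0+\pi_1(A)\delta_1$. We apply the above to $\varphi(\lambda)=\pi_0(\lambda)e^{-t\lambda}$ at site $0$ and to $\varphi(\lambda)=\pi_1(\lambda)e^{-t\lambda}$ at site $1$, and add the results.
\end{proof}

We regard a configuration as a counting measure on $\Z$. Let $J_t(x)$ be the number of jumps from $x$ to $x+1$ up to time $t$, minus the number of jumps from $x+1$ to $x$.

\begin{theorem}\label{thm.inf}
In every environment the line systems converge to a determinantal process $\Xi(t,\cdot)$, $t\ge0$, which starts from $2\Z$ and has the kernel (\ref{kernel}). The convergence holds in law on the Skorokhod space of $\{0,1\}^F$-valued paths, for every finite interval $F$. The particles of $\Xi$ move by nearest-neighbor jumps, and the currents $J_t(x)$ also converge in law. If $\ker A=\{0\}$, the box systems converge in the same sense to the same process.
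\end{theorem}

\begin{proof}
Let $\Xi_n$ be the finite system. By Proposition \ref{prop.finite} and Lemma \ref{lem.conv}, $\K_n\to\K$ pointwise. By inclusion--exclusion the finite-dimensional distributions converge.

For $t_1<t_2<t_3$, the probability of $\{\Xi_n(t_1)|_F\ne\Xi_n(t_2)|_F\ne\Xi_n(t_3)|_F\}$ is a fixed polynomial in values of $\K_n$. By Lemma \ref{lem.conv} it extends to an entire function of $(t_1,t_2,t_3)$, bounded on compact sets uniformly in $n$. Since $\Xi_n$ is stochastically continuous, this function vanishes for $t_1=t_2$ and for $t_2=t_3$. By Cauchy's estimates it is at most $C(t_2-t_1)(t_3-t_2)$ on a bounded time interval, with $C$ independent of $n$. In the same way $\PP[\Xi_n(t_1)|_F\ne\Xi_n(t_2)|_F]\le C(t_2-t_1)$. These two bounds give tightness \cite[Chapter 3, Theorems 8.6 and 8.8]{EK86}, and show that the limit has no fixed jump times.

The space $\{0,1\}^F$ is discrete, so Skorokhod convergence preserves the sequence of states visited up to a continuity time. This gives the statements on jumps and currents.
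\end{proof}

\begin{remark}
For constant conductances, Fourier transformation gives
\[
\big((1+S)e^{-tA}\big)(2j,y)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{i\lambda(y/2-j)-t\cos(\lambda/2)}\,d\lambda .
\]
Up to the factor $e^t$, this is the martingale function of \cite[Section 5.2]{Esa14} with $a=2$. So $\Xi$ is the determinantal process obtained there.
\end{remark}

\subsection{Relaxation phenomenon}

\begin{theorem}\label{thm.relax}
In every environment, the finite-dimensional distributions of $\Xi(\tau+\cdot)$ converge as $\tau\to\infty$ to those of the stationary determinantal process with kernel
\[
\big((\Pi-\one(s>t))\,e^{(s-t)A}\big)(x,y),\qquad\Pi=\one_{(0,1]}(A)+\Pe\one_{\{0\}}(A).
\]
If $\ker A=\{0\}$, this process has density $1/2$ at every site. In all cases,
\begin{equation}\label{R}
R(t)=\tfrac12\langle\delta_0,e^{-2tD}\delta_0\rangle .
\end{equation}
\end{theorem}

\begin{proof}
By (\ref{chiral}) and the identity $(1+S)A=(1+S)D$,
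\begin{equation}\label{split}
e^{sA}\Pe(1+S)e^{-tA}=\tfrac12(1+S)e^{(s-t)A}+\tfrac12\Sigma(1+S)e^{-(s+t)D}.
\end{equation}
As $s+t\to\infty$, the last term converges strongly to $\frac12\Sigma\one_{\{0\}}(A)$. This gives the limit kernel. The other claims follow because odd functions of $A$ have zero diagonal.
\end{proof}

For constant conductances, $\Pi$ is the sine kernel of density $1/2$, and
\[
R(t)=\frac1\pi\int_0^{\pi/2}e^{-2t\sin k}\,dk\sim\frac1{2\pi t}.
\]

\subsection{Lower bound on the rate}

For a stationary environment, let $\cN(B)=\bE\langle\delta_0,\one_B(A)\delta_0\rangle$ be the density of states. A comparison of moments shows that $\cN$ is the limit of the mean eigenvalue distribution of the restriction $A_{[1,k]}$ as $k\to\infty$. By (\ref{R}),
\begin{equation}\label{ER}
\bE[R(t)]=\frac12\int e^{-2t|\lambda|}\,\cN(d\lambda).
\end{equation}

\begin{theorem}\label{thm.lower}
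Let $(c_x)$ be stationary, and ergodic under the shift by two. Then $\ker A=\{0\}$ almost surely, and (\ref{lower}) holds. In particular $\limsup_{t\to\infty}t\,\bE[R(t)]\ge1/(2\pi)$, with equality if and only if the walk is almost surely the simple random walk.
\end{theorem}

\begin{proof}
The argument is a form of the Thouless formula combined with convexity. Put $\bar a=\exp\bE[\log a_0]$. By stationarity, the right-hand side of (\ref{lower}) equals $1/(4\pi\bar a)$. For $\eta>0$ let $Z_k=\det(\eta+iA_{[1,k]})$. Then $Z_0=1$, $Z_1=\eta$ and $Z_{k+1}=\eta Z_k+a_k^2Z_{k-1}$. In particular $Z_k>0$, and
\[
L(\eta):=\frac12\int\log(\lambda^2+\eta^2)\,\cN(d\lambda)=\lim_{k\to\infty}\frac1k\bE[\log Z_k].
\]
Since $Z_k$ is a polynomial in the $a_j$ with nonnegative coefficients, $\log Z_k$ is a convex function of $(\log a_j)_j$. By Jensen's inequality we get a lower bound on replacing every $a_j$ by $\bar a$. Solving the recursion in that case gives
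\begin{equation}\label{jensen}
L(\eta)\ge\log\bar a+\arsinh\frac{\eta}{2\bar a}.
\end{equation}

Next let $T_j=\left(\begin{smallmatrix}\eta&a_j^2\\1&0\end{smallmatrix}\right)$. By submultiplicativity and stationarity, $L(\eta)\le(2k)^{-1}\bE\log\|T_{2k}\cdots T_1\|$ for every $k$. At $\eta=0$ this product is diagonal, so
\[
L(0+)\le\bE\Big[\max\Big(\frac1k\sum_{j=1}^k\log a_{2j},\ \frac1k\sum_{j=1}^k\log a_{2j-1}\Big)\Big].
\]
By ergodicity under the shift by two, the right-hand side tends to $\log\bar a$. Together with (\ref{jensen}), this gives $L(0+)=\log\bar a$. In particular $\cN(\{0\})=0$, so $\ker A=\{0\}$ almost surely.

We have $\frac12\log(1+\eta^2/\lambda^2)=\int_0^\infty e^{-2t|\lambda|}(1-\cos2\eta t)\,t^{-1}dt$. Hence (\ref{ER}) and (\ref{jensen}) yield
\[
2\int_0^\infty\frac{1-\cos2\eta t}{t}\,\bE[R(t)]\,dt=L(\eta)-L(0+)\ge\arsinh\frac\eta{2\bar a}.
\]
If $t\,\bE[R(t)]\le\gamma$ for all large $t$, the left-hand side is at most $2\pi\gamma\eta+O(\eta^2)$. Letting $\eta\to0$ gives $\gamma\ge1/(4\pi\bar a)$, which is (\ref{lower}). The expectation on the right of (\ref{lower}) is positive unless $c_0=c_1$ almost surely.
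\end{proof}

\begin{remark}
Ergodicity under the shift by one is not enough. Let the conductances alternate between $1$ and $2$, with a uniformly random phase. The spectrum of $A$ then avoids $(-1/3,1/3)$, and $R(t)\le\frac12e^{-2t/3}$.
\end{remark}

\section{Current and tagged particle}

In this section we assume $\ker A=\{0\}$, we write $J_t=J_t(0)$, and all constants are absolute. For $A$, and likewise for $A_n$, define a measure on $(0,1]^2$ by
\begin{equation}\label{Lambda}
\Lambda(d\lambda\,d\lambda')=\frac{(\mu_0\otimes\mu_1+\mu_1\otimes\mu_0+2\nu\otimes\nu)(d\lambda\,d\lambda')}{(\lambda+\lambda')^2}.
\end{equation}
Since $|\nu|(B)^2\le\mu_0(B)\mu_1(B)$, the numerator lies between $0$ and $2(\mu_0\otimes\mu_1+\mu_1\otimes\mu_0)$. So (\ref{apriori}) gives
\begin{equation}\label{dyadic}
\Lambda(\{\eta/2<\lambda+\lambda'\le\eta\})\le16,\qquad\eta>0 .
\end{equation}

\subsection{Generating function}

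\begin{prop}\label{prop.box}
In the box system, with the measures built from $A_n$,
\begin{equation}\label{moments}
\EE[J_t]=\int\frac{1-e^{-2t\lambda}}{2\lambda}\,\nu(d\lambda),\qquad
\Var J_t=\frac14\int\big(1-e^{-2t(\lambda+\lambda')}\big)\,d\Lambda .
\end{equation}
Moreover $|\EE[J_t]|\le C$, and for complex $\theta$ with $|\theta|\le1/4$,
\begin{equation}\label{cumulant}
\EE[e^{\theta J_t}]=\exp\Big(\theta\,\EE[J_t]+\frac{\theta^2}2\Var J_t+O\big(|\theta|^3(1+\Var J_t)\big)\Big).
\end{equation}
\end{prop}

\begin{proof}
In this proof $A$, $D$ and $S$ refer to $A_n$. Let $Q$ be the projection onto $\{x\ge1\}$, let $z=e^\theta$, and put
\[
\Delta=SQS-Q,\qquad p=\tfrac12(1-e^{-2tD}).
\]
These operators preserve $\ell^2(\xi_n)$, and all traces and determinants are taken on this space. We have $0\le p\le1/2$. Also $\|\Delta\|\le1$, because $\Delta$ is a difference of two orthogonal projections.

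By (\ref{boxphi}) and the Cauchy--Binet formula, the number of particles in $\{x\ge1\}$ at time $t$ has the generating function $\det(\Pe e^{tA}z^Q(1+S)e^{-tD})$. Since $e^{tA}=\cosh tD+S\sinh tD$, by parity this equals
\[
\det\big((\cosh(tD)\,z^Q+\sinh(tD)\,Sz^QS)\,e^{-tD}\big)=\det\big((1-p)z^Q+p\,Sz^QS\big).
\]
Dividing by its value $\det z^Q$ at time zero, we obtain
\[
\EE[z^{J_t}]=\det(1+Y),\qquad Y=(z-1)\,p\Delta z^{-Q}.
\]
This has the form of the Levitov--Lesovik formula \cite{LL93}.

Put $\mathfrak m=\tr(p\Delta)$ and $\mathfrak s=\tr(p\Delta^2)$. As $Q$ and $Q+\Delta$ are projections, $\Delta Q+Q\Delta=\Delta-\Delta^2$. As $p$, $\Delta$ and $Q$ are real symmetric, $\tr(p\Delta Q)=\tr(pQ\Delta)=(\mathfrak m-\mathfrak s)/2$. Therefore
\[
\tr Y=\mathfrak m\sinh\theta+\mathfrak s(\cosh\theta-1).
\]
The Hilbert--Schmidt norm satisfies $\|p\Delta\|_2^2\le\mathfrak s/2$. For $|\theta|\le1/4$ we have $\|Y\|\le|\theta|$ and $\|Y-\theta p\Delta\|_2\le C|\theta|^2\sqrt{\mathfrak s}$. Hence
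\begin{align*}
\tr\log(1+Y)&=\tr Y-\tfrac12\tr Y^2+O(\|Y\|\,\|Y\|_2^2)\\
&=\mathfrak m\theta+\tfrac12\theta^2\big(\mathfrak s-\tr(p\Delta p\Delta)\big)+O\big(|\theta|^3(|\mathfrak m|+\mathfrak s)\big).
\end{align*}
Thus $\EE[J_t]=\mathfrak m$ and $\Var J_t=\mathfrak s-\tr(p\Delta p\Delta)\ge\mathfrak s/2$. This gives (\ref{cumulant}) once $\mathfrak m$ is bounded.

We have $D\Delta+\Delta D=[A,Q]S-S[A,Q]$ and $[A,Q]=a_0(\delta_0\delta_1^{\sf T}-\delta_1\delta_0^{\sf T})$. On $\ell^2(\xi_n)$ this reads
\[
D\Delta+\Delta D=\alpha\beta^{\sf T}+\beta\alpha^{\sf T},\qquad\alpha=\sqrt{a_0}\,\delta_0,\quad\beta=\sqrt{a_0}\,S\delta_1 .
\]
Take a real orthonormal eigenbasis of $D$ in $\ell^2(\xi_n)$, with eigenvalues $\lambda_j$, and let $p_j=(1-e^{-2t\lambda_j})/2$. Then $\Delta_{jk}=(\alpha_j\beta_k+\beta_j\alpha_k)/(\lambda_j+\lambda_k)$, so
\[
\mathfrak m=\sum_jp_j\frac{\alpha_j\beta_j}{\lambda_j},\qquad
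\Var J_t=\sum_{j,k}\Big(\frac{p_j+p_k}2-p_jp_k\Big)\frac{(\alpha_j\beta_k+\beta_j\alpha_k)^2}{(\lambda_j+\lambda_k)^2}.
\]
The bracket equals $(1-e^{-2t(\lambda_j+\lambda_k)})/4$, and we obtain (\ref{moments}).

Finally,
\[
\Big|\frac{1-e^{-2t\lambda}}\lambda-\frac\lambda{\lambda^2+t^{-2}}\Big|\le\frac{Ct}{(1+t\lambda)^3}.
\]
The right-hand side decreases in $\lambda$. By (\ref{apriori}), its $|\nu|$-integral is at most its Lebesgue integral over $(0,\infty)$, which is $C/2$. Now (\ref{r}) with $\eta=1/t$ shows that $\mathfrak m$ is bounded.
\end{proof}

\subsection{Central limit theorem}

Put ${\sf N}_t(x)=\Xi(t,(0,x])$ for $x\ge0$, and ${\sf N}_t(x)=-\Xi(t,(x,0])$ for $x<0$. The particles keep their order, so the position $X(t)$ of the particle started at the origin is defined by
\begin{equation}\label{tag}
X(t)>x\quad\Longleftrightarrow\quad J_t>{\sf N}_t(x),\qquad x\in\Z .
\end{equation}

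\begin{theorem}\label{thm.current}
In every environment with $\ker A=\{0\}$, the infinite system satisfies (\ref{moments}). With $v_t=\Var J_t$, we have $|\EE[J_t]|\le C$, $v_t\le C\log(2+t)$, and
\begin{equation}\label{BE}
\sup_{y\in\R}\Big|\PP[J_t\le y\sqrt{v_t}]-\int_{-\infty}^y\frac{e^{-r^2/2}}{\sqrt{2\pi}}\,dr\Big|\le\frac C{\sqrt{v_t}},\qquad t>0 .
\end{equation}
If $v_t\to\infty$, then $X(t)/(2\sqrt{v_t})\Rightarrow{\rm N}(0,1)$.
\end{theorem}

\begin{proof}
The measures $\mu_0,\mu_1,\nu$ of $A_n$ converge weakly to those of $A$. By (\ref{dyadic}), the region $\lambda+\lambda'\le\eta$ contributes at most $Ct\eta$ to the second integral in (\ref{moments}), uniformly in $n$. So both integrals converge to those for $A$, and (\ref{dyadic}) bounds the second by $C\log(2+t)$. By (\ref{cumulant}) with $\theta=\pm1/4$, the currents of the box systems have exponential moments bounded in $n$. Theorem \ref{thm.inf} now gives (\ref{moments}) and the two bounds for $\Xi$.

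The estimate (\ref{cumulant}) for imaginary $\theta$ also passes to the limit. If $v_t\ge1$, it implies
\[
\Big|\EE\big[e^{ir(J_t-\EE[J_t])/\sqrt{v_t}}\big]-e^{-r^2/2}\Big|\le C\frac{|r|^3}{\sqrt{v_t}}\,e^{-r^2/4},\qquad|r|\le\sqrt{v_t}/C .
\]
Esseen's smoothing inequality and $|\EE[J_t]|\le C$ give (\ref{BE}). For $v_t<1$ the bound (\ref{BE}) is trivial.

The proof of Proposition \ref{prop.box} applies to every bond $(x,x+1)$ with $x$ even, so $|\EE[J_t(x)]|\le C$ for these bonds. Conservation of particles gives ${\sf N}_t(x)=x/2+J_t-J_t(x)$ for even $x$. Hence $|\EE[{\sf N}_t(x)]-x/2|\le C$ for all $x$. By (\ref{split}), the equal-time kernel $K=\K(t,\cdot\,;t,\cdot)$ has norm at most $2$. So for finite $F\subset\Z$,
\[
\Var\Xi(t,F)=\tr(\one_FK)-\tr(\one_FK\one_FK)\le5|F| .
\]
It follows that ${\sf N}_t(x)\to\pm\infty$ as $x\to\pm\infty$, so $X(t)$ is finite almost surely. If $v_t\to\infty$, it also follows that ${\sf N}_t(\lfloor2y\sqrt{v_t}\rfloor)/\sqrt{v_t}\to y$ in probability. The last claim is now a consequence of (\ref{tag}) and (\ref{BE}).
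\end{proof}

\begin{remark}
For constant conductances, $\mu_0(d\lambda)=\mu_1(d\lambda)=d\lambda/(\pi\sqrt{1-\lambda^2})$ and $\nu(d\lambda)=\lambda\,\mu_0(d\lambda)$. Then (\ref{moments}) gives $v_t=(2\pi^2)^{-1}\log t+O(1)$ as $t\to\infty$. So in Esaki's system $X(t)/\sqrt{\log t}\Rightarrow{\rm N}(0,2/\pi^2)$, and the general bound on $v_t$ has the optimal order.
\end{remark}

\section{Independent conductances}

From now on the $c_x\in[c_*,c^*]$ are i.i.d.\ with $\sigma^2=\Var(\log c_0)>0$. By Theorem \ref{thm.lower}, $\ker A=\{0\}$ almost surely. We shall show that $\Lambda$ has asymptotically one unit of mass for each change of sign of $w$, and we shall count these changes. Implied constants may now be random.

\subsection{Brownian approximation}

Consider the two random walks
\[
V^\pm_k=\sum_{j=1}^k\log\frac{c_{\pm2j}}{c_{\pm(2j-1)}},\qquad k\ge0 .
\]
Their steps are bounded and centered, with variance $2\sigma^2$. By the Koml\'os--Major--Tusn\'ady theorem \cite{KMT76}, on an enlarged probability space there are Brownian motions $B_\pm$ of variance $2\sigma^2$ with $V_k^\pm-B_\pm(k)=O(\log k)$ almost surely. We construct the two couplings independently. Then $B_-$ is independent of the $\sigma$-field $\cF_+$ generated by $B_+$ and $(c_x)_{x\ge0}$, and the same holds with the signs reversed.

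Let $\tau^\pm_s$ be the first time at which the range of $B_\pm$ has length $s$. Put
\[
W_\pm(s)=\max_{[0,\tau_s^\pm]}B_\pm+\min_{[0,\tau_s^\pm]}B_\pm,\qquad W=W_++W_- .
\]

\begin{lemma}\label{lem.approx}
Almost surely, $w_\pm(s)=W_\pm(s)+O(\log s)$ as $s\to\infty$.
\end{lemma}

\begin{proof}
The two sides are symmetric, so we treat $w_+$ and write $V$, $B$, $\tau_s$ for $V^+$, $B_+$, $\tau^+_s$. The estimate is a crude form of Kac's inequality for strings \cite{KW82}. For $\eta=e^{-s}$, the number $G=\langle\delta_1,(A_+^2+\eta^2)^{-1}\delta_1\rangle$ satisfies
\[
G^{-1}=\min\{\|A_+f\|^2+\eta^2\|f\|^2:f(1)=1\},
\]
and the minimizer is supported on the odd sites. Substitute $f(2k+1)=(-1)^k\sqrt{m_{2k+1}/m_1}\,e^{-V_k}\phi_k$. Then
\[
|(A_+f)(2k+2)|=\frac{c_{2k+1}}{\sqrt{m_1m_{2k+2}}}\,e^{-V_k}|\phi_{k+1}-\phi_k| .
\]
So, up to factors bounded above and below, $G^{-1}$ is the minimum of
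\[
\mathcal E(\phi)=\sum_{k\ge0}e^{-2V_k}\big((\phi_{k+1}-\phi_k)^2+\eta^2\phi_k^2\big),\qquad\phi_0=1 .
\]

Let $\ell=\lceil\tau_s\rceil$. On $\{0,\dots,\ell\}$, let $V$ attain its maximum $\overline V$ at $k_1$ and its minimum $\underline V$ at $k_2$. The choice $\phi_k=\one(k\le k_1)$ gives
\[
\min\mathcal E\le e^{-2\overline V}+(\ell+1)\eta^2e^{-2\underline V}.
\]
For any $\phi$, either $\phi_{k_2}\ge1/2$, or $|\phi_{k+1}-\phi_k|\ge1/(2\ell)$ for some $k<k_2$. Hence
\[
\min\mathcal E\ge(4\ell^2)^{-1}\min\big(e^{-2\overline V},\ \eta^2e^{-2\underline V}\big).
\]

By the Borel--Cantelli lemma, almost surely $\ell\le s^3$ for large $s$, and the oscillation of $B$ on each unit interval in $[0,s^3]$ is $O(\log s)$. Let $\overline B=\max_{[0,\tau_s]}B$. Then $\overline V=\overline B+O(\log s)$ and $\underline V=\overline B-s+O(\log s)$. The two bounds give $\log G=2\overline B+O(\log s)$. Therefore
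\[
w_+(s)=\log(a_0\eta G)=2\overline B-s+O(\log s)=W_+(s)+O(\log s).\qedhere
\]
\end{proof}

\subsection{Counting the zeros}

Part (i) of the next lemma concerns the inverse range process, which was studied in \cite{Imh85}. We include its short proof.

\begin{lemma}\label{lem.zeros}
{\rm(i)} The function $W_\pm$ is piecewise linear with slopes $1$ and $-1$. Its turning points form a Poisson process on $(0,\infty)$ with intensity $ds/s$. For $\epsilon\in\{1,-1\}$ and $|y|<s$,
\begin{equation}\label{density}
\bP[W_\pm(s)\in dy,\ W_\pm'(s)=\epsilon]=\frac{s+\epsilon y}{4s^2}\,dy .
\end{equation}
{\rm(ii)} Given $\cF_+$, the zeros of $W$ have intensity at most $ds/s$. Almost surely, their number in $[1,T]$ is asymptotic to $\frac13\log T$.
\end{lemma}

\begin{proof}
(i) Suppose that at a stopping time $B_+$ is at one end of its range, which has length $s$. Until it visits the other end, the range grows on one side only, and $W_+$ has slope $1$ or $-1$ according to the side. By gambler's ruin, the range reaches length $s'>s$ before that visit with probability $s/s'$. The strong Markov property now shows that the logarithms of the turning points form a Poisson process of rate one.

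Let $Z$ be the fraction of $(0,s]$ on which the slope equals $W_+'(s)$, so that $W_+(s)=W_+'(s)\,s\,(2Z-1)$. By the symmetry $B_+\mapsto-B_+$, the sign $W_+'(s)$ is uniform and independent of $Z$. The last turning point before $s$ is $Us$, with $U$ uniform on $(0,1)$. Thus $Z=1-UZ'$, where $Z'$ is a copy of $Z$ independent of $U$. By iteration this equation determines the law of $Z$, and the density $2z$ on $(0,1)$ solves it. This gives (\ref{density}).

(ii) By independence and (\ref{density}), almost surely $W$ does not vanish at a turning point of $W_+$ or $W_-$. So the number of its zeros in a fixed compact interval $I\subset(0,\infty)$ is almost surely
\[
\lim_{\delta\to0}\frac1{2\delta}\int_I|W'(s)|\,\one(|W(s)|<\delta)\,ds .
\]
The expression under the limit is at most the number of linear pieces of $W$ in $I$, which is integrable. Also $|W'|=2$ if $W_-'=W_+'$, and $W'=0$ otherwise. By dominated convergence and (\ref{density}), the intensity of the zeros given $\cF_+$ is
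\[
\frac{s-W_+'(s)W_+(s)}{2s^2}\le\frac1s .
\]
By (\ref{density}) again, $\bE[W_+'(s)W_+(s)]=s/3$. So the unconditional intensity is $1/(3s)$. The scaling map of the planar Brownian motion $(B_+,B_-)$ is ergodic. Hence the numbers of zeros in $[e^j,e^{j+1})$, $j\ge0$, form a stationary ergodic sequence with mean $1/3$, and Birkhoff's theorem applies.
\end{proof}

Near a zero, the error $O(\log s)$ in Lemma \ref{lem.approx} is too large for our purpose. Part (c) below shows that the error is almost constant there.

\begin{lemma}\label{lem.intervals}
Almost surely there are disjoint intervals $I_k=[l_k,r_k]$ with $l_k\uparrow\infty$ and $r_k/l_k\to1$, and signs $\epsilon_k$, such that the following hold.
\begin{itemize}
\item[\rm(a)] $\#\{k:l_k\le T\}\sim\frac13\log T$ as $T\to\infty$.
\item[\rm(b)] $|w(s)|\ge\sqrt s/2$ for all $s\ge l_1$ outside $\bigcup_k(l_k,r_k)$, and $w(l_k)w(r_k)<0$.
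\item[\rm(c)] $\int_{I_k}\big(|w_+'-\epsilon_k|+|w_-'-\epsilon_k|\big)\,ds\to0$ as $k\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
By (\ref{density}), $W_\pm(s)$ is uniform on $(-s,s)$. By independence, the expected number of turning points $s\ge1$ of $W_+$ or $W_-$ with $|W(s)|\le\sqrt s$ is at most $2\int_1^\infty s^{-3/2}ds$. So there are finitely many of them.

Consider a component of $\{s:|W(s)|\le\sqrt s\}$ lying far enough to the right. It contains no turning point. Hence it is a compact interval, and $W$ is linear near it, with slope $0$ or $\pm2$. At the right endpoint $|W|$ must be increasing, so the slope is $\pm2$. At the left endpoint $|W|$ must then be decreasing. So the component contains exactly one zero. Let the $I_k$ be these components and $\zeta_k$ their zeros. On $I_k$ the slopes $W_+'$ and $W_-'$ have a common value $\epsilon_k$, and $I_k\subset[\zeta_k-\sqrt{\zeta_k},\zeta_k+\sqrt{\zeta_k}]$. After we discard finitely many intervals, (a) and (b) follow from Lemmas \ref{lem.zeros} and \ref{lem.approx}.

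For (c), consider the measure $\kappa(ds)=|w_+'(s)-W_+'(s)|\,ds$ on $[1,\infty)$. It is $\cF_+$-measurable, because $w_+'$ depends only on $A_+$. Since $|w_+'|\le1=|W_+'|$, the function $w_+-W_+$ is monotone between consecutive turning points of $W_+$. There are $O(\log T)$ turning points in $[1,T]$, so Lemma \ref{lem.approx} gives $\kappa([1,T])=O((\log T)^2)$. By Lemma \ref{lem.zeros}(ii), almost surely
\[
\bE\Big[\sum_{\zeta\ge4,\ W(\zeta)=0}\kappa\big([\zeta-\sqrt\zeta,\zeta+\sqrt\zeta]\big)\ \Big|\ \cF_+\Big]\le C\int_1^\infty\frac{\kappa(ds)}{\sqrt s}<\infty .
\]
Hence $\kappa(I_k)\to0$. The same argument applies to $w_-$.
\end{proof}

\subsection{Mass of the measure $\Lambda$}

We now use the coordinates $\lambda=e^{-s}$, $\lambda'=e^{-s'}$, and regard $\Lambda$ as a locally finite measure on $[0,\infty)^2$.

\begin{prop}\label{prop.mass}
Almost surely, the complement of $\bigcup_kI_k\times I_k$ has finite $\Lambda$-measure, and $\Lambda(I_k\times I_k)\to1$ as $k\to\infty$.
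\end{prop}

\begin{proof}
By (\ref{g}),
\[
\mu_0([0,e^{-s}])\le2e^{-s-b(s)-|w(s)|/2},\qquad\mu_1([0,e^{-s}])\le2e^{-s+b(s)-|w(s)|/2}.
\]
Recall that $|b'|\le1$ and $|w'|\le2$. It follows that a unit square containing the point $(s,s')$ has $\Lambda$-measure at most $Ce^{-\Psi(s,s')}$, where
\[
\Psi(s,s')=|s-s'|-|b(s)-b(s')|+\frac{|w(s)|+|w(s')|}2\ \ge\ \frac{|w(s)|+|w(s')|}2 .
\]

Let $(s,s')\notin\bigcup_kI_k\times I_k$, with $s\le s'$ and $s'$ large. If $s'$ lies in no $I_k$, then $\Psi\ge\sqrt{s'}/4$ by Lemma \ref{lem.intervals}(b). If $s'\in I_k$, then $s<l_k$. By (c) the oscillation of $b$ on $I_k$ is at most $1$, so $|b(s)-b(s')|\le l_k-s+1$. Also $|w(s')|\ge|w(l_k)|-2(s'-l_k)$. Hence
\[
\Psi(s,s')\ge\tfrac12|w(l_k)|-1\ge\sqrt{s'}/5 .
\]
Since $\Lambda$ is symmetric and $\sum_jje^{-\sqrt j/5}<\infty$, the first claim follows.

By (b), $w$ has a zero $z_k\in I_k$, whose distance from the endpoints tends to infinity. By (c), uniformly in $s\in I_k$,
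\begin{equation}\label{linear}
w(s)=2\epsilon_k(s-z_k)+o(1),\qquad b(s)=b(z_k)+o(1).
\end{equation}
Thus $\Psi\ge|s-z_k|+|s'-z_k|-1$ on $I_k\times I_k$ for large $k$. So the restrictions of $\Lambda$ to $I_k\times I_k$, translated by $-(z_k,z_k)$, are bounded and tight. It remains to find their vague limit.

We return to the variable $\lambda$ and rescale:
\begin{gather*}
\mu_0^k(B)=e^{z_k+b(z_k)}\mu_0(e^{-z_k}B),\qquad\mu_1^k(B)=e^{z_k-b(z_k)}\mu_1(e^{-z_k}B),\\
\nu^k(B)=\epsilon_ke^{z_k}\nu(e^{-z_k}B).
\end{gather*}
The translate of $\Lambda$ is given by (\ref{Lambda}) with $\mu_0^k,\mu_1^k,\nu^k$. By (\ref{g}) and (\ref{linear}), for $x=0,1$ and every $\eta>0$,
\[
\int\frac{1+\lambda^2}{\lambda^2+\eta^2}\,\frac{\mu_x^k(d\lambda)}{1+\lambda^2}\ \to\ \frac1{1+\eta^2}.
\]
The functions $(1+\lambda^2)/(\lambda^2+\eta^2)$ include the constant $1$ and span a dense subspace of $C([0,\infty])$. So $\mu_x^k/(1+\lambda^2)$ converges weakly on $[0,\infty]$ to the point mass $1/2$ at $\lambda=1$.

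Since $|\nu^k|\le(\mu_0^k+\mu_1^k)/2$, the measures $|\nu^k|/(1+\lambda^2)$ are bounded, and their mass outside any neighborhood of $\lambda=1$ tends to zero. Subtracting (\ref{r}) at $e^{-z_k}$ from (\ref{r}) at $e^{-z_k}\eta$, and using (\ref{linear}), we get
\[
\int\frac{\lambda(1-\eta^2)}{\lambda^2+\eta^2}\,\frac{\nu^k(d\lambda)}{1+\lambda^2}
=\frac{\epsilon_k}2\tanh\frac{w(z_k-\log\eta)}2\ \to\ \frac12\cdot\frac{1-\eta^2}{1+\eta^2}.
\]
Hence $\nu^k/(1+\lambda^2)$ also converges to the point mass $1/2$ at $\lambda=1$. Thus $\mu_0^k$, $\mu_1^k$ and $\nu^k$ all converge vaguely to the unit mass at $1$. By (\ref{Lambda}), the translate of $\Lambda$ converges vaguely to the point mass $(1+1+2)/2^2=1$ at $\lambda=\lambda'=1$.
\end{proof}

\subsection{Slow relaxation and the $\log\log t$ law}

We use the following result of Kotowski and Vir\'ag \cite[Theorem 1.1]{KV17}. If $(Hf)(x)=c_{x-1}f(x-1)+c_xf(x+1)$ with i.i.d.\ weights as above, then the density of states of $H$ gives mass $(1+o(1))\,\sigma^2/(\log\varepsilon)^2$ to $(-\varepsilon,\varepsilon)$ as $\varepsilon\to0$. We can now prove our main theorem.

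\begin{theorem}\label{thm.main}
Let the conductances be i.i.d., nonconstant, and bounded away from zero and infinity. The infinite system started from $2\Z$ has the following properties as $t\to\infty$.
\begin{itemize}
\item[\rm(i)] $\bE[R(t)]\sim\sigma^2/(2(\log t)^2)$, where $\sigma^2=\Var(\log c_0)$.
\item[\rm(ii)] In almost every environment, $R(t)\to0$, but $\limsup t^\delta R(t)=\infty$ for every $\delta>0$.
\item[\rm(iii)] In almost every environment,
\[
\Var J_t\sim\frac1{12}\log\log t\qquad\text{and}\qquad\frac{X(t)}{\sqrt{\log\log t}}\Longrightarrow{\rm N}\big(0,\tfrac13\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) We have $A_{[1,k]}=m^{-1/2}H_{[1,k]}\,m^{-1/2}$. By the min--max principle, the $j$-th eigenvalue of $A_{[1,k]}$ is that of $H_{[1,k]}$ multiplied by a number in $[1/(2c^*),1/(2c_*)]$. So the quoted theorem gives $\cN((-\varepsilon,\varepsilon))\sim\sigma^2/(\log\varepsilon)^2$. This function is slowly varying, and (i) follows from (\ref{ER}) and Karamata's Abelian theorem.

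(ii) Since $\ker A=\{0\}$, (\ref{R}) gives $R(t)\to0$. Fix a rational $\delta\in(0,1)$. If $R(t)=O(t^{-\delta})$, then (\ref{R}) gives $\mu_0([0,\eta])=O(\eta^\delta)$. By (\ref{g}), with $\eta=e^{-s}$, we then have
\[
\frac\eta{e^{-w_-(s)}+e^{w_+(s)}}=\int\frac{\eta^2}{\lambda^2+\eta^2}\,\mu_0(d\lambda)=O(\eta^\delta).
\]
The event that both $W_-(s)$ and $-W_+(s)$ exceed $(1-\delta/2)s$ has a positive probability, independent of $s$. By ergodicity of scaling, it occurs almost surely for arbitrarily large $s$. For these $s$, Lemma \ref{lem.approx} shows that the left-hand side is at least $\eta^{\delta/2+o(1)}$. So almost surely $R(t)$ is not $O(t^{-\delta})$.

(iii) Put $\Gamma(T)=\Lambda(\{\min(s,s')\le T\})$. By Proposition \ref{prop.mass} and Lemma \ref{lem.intervals}(a), $\Gamma(T)\sim\frac13\log T$. In the variance formula (\ref{moments}), the integrand lies in $[0,1]$, and it is at least $1-e^{-2\sqrt t}$ where $\min(s,s')\le\frac12\log t$. By (\ref{dyadic}), the region $\min(s,s')>\log t$ contributes at most a constant. Therefore
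\[
\big(1-e^{-2\sqrt t}\big)\,\Gamma\big(\tfrac12\log t\big)\le4\Var J_t\le\Gamma(\log t)+C .
\]
Thus $4\Var J_t\sim\frac13\log\log t$, and Theorem \ref{thm.current} gives the limit law of $X(t)$.
\end{proof}

\begin{remark}
The spacing $2$ enters through (\ref{chiral}), which holds because the walk is a Poissonization of a nearest-neighbor chain without holding. For spacing $a\ge3$ we have no substitute for this symmetry, and we do not know whether the finite systems converge in a random environment.
\end{remark}

\end{document}
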